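# Algebraicity of transitive viable sets for equations with jumps along algebraic arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Itô equations with Lipschitz coefficients, driven by a Brownian motion and by a Lévy process whose Lévy measure is spread along algebraic arcs issuing from the origin. Every non-Gaussian stable process qualifies. The jump maps are assumed to be locally invertible for almost every jump, which holds if the jump coefficient is $C^1$ or the jumps are small. We prove that a closed viable set on which the jumps are topologically transitive is the closure of an open subset of an irreducible real algebraic variety. No regularity of the set and no ellipticity or bracket condition is assumed. If the process moves by jumps only, every ergodic invariant measure is absolutely continuous on such a variety and is determined by its support.

*Keywords: Viability property; Lévy process; Real algebraic variety; Invariant measure.*

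## 1. Introduction

Most work on stochastic viability starts from a given set and looks for conditions on the coefficients. Buckdahn, Peng, Quincampoix and Rainer [3] found such conditions by means of the distance function. Zhu [20] treated jump diffusions on a closed submanifold $K\subset\mathbb R^m$: the corrected drift and the diffusion must be tangent to $K$, and the jumps must lead from $K$ to $K$. Manifolds with boundary in Hilbert space were handled by Filipović, Tappe and Teichmann [6], and general closed sets by Abi Jaber [1] and Abi Jaber and Tappe [2].

These criteria do not say which sets can occur. For Brownian noise every compact smooth submanifold does. For jumps, Tappe [19] observed that a viable $C^3$ manifold contains line segments, and showed that it splits off a flat factor when the spans of the jump directions share a fixed subspace. On the geometric side, the classical theorem on doubly ruled surfaces has been extended to analytic surfaces carrying two families of circles [17] and to two-dimensional configurations of algebraic curves [8].

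In this paper we show that the jump condition alone forces algebraicity, in every dimension. Under assumptions (A1)–(A3) below we prove the following.

* A closed viable set on which the jumps are transitive is the closure of an open subset of an irreducible real algebraic variety (Theorem 2.7).
* If there is no drift or diffusion and the noise is the sum of its jumps, every ergodic invariant measure is absolutely continuous on such a variety. In particular, it has a Lebesgue density unless it is carried by the zeros of a nonzero polynomial. Moreover, topological irreducibility implies uniqueness of the invariant measure (Corollary 3.2).

The analogous statements for Brownian noise are false. The usual density theorems for jump processes, such as [15], give more regularity but require smooth coefficients and a nondegeneracy condition. For independent noises that span the tangent spaces of a connected viable $k$-manifold, we also obtain the sharp bound $k!$ for the degree (Corollary 4.1).

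Let $W$ be a $d$-dimensional Brownian motion. Let $Z$ be an independent Lévy process in $\mathbb R^l$ with no Gaussian part and with Lévy measure $n$, finite or infinite. We consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\gamma(X_{t-})\,dZ_t,\qquad X_0=x\in\mathbb R^m. \tag{1.1}$$
A jump $e$ of $Z$ moves the state by the map $\Phi_e(x)=x+\gamma(x)e$.

**Definition 1.1.** A nonempty closed set $K$ is *viable* if, for every $x\in K$, almost surely $X_t\in K$ for all $t\ge0$.

**Definition 1.2.** The jumps are *transitive* on $K$ if, for all nonempty relatively open $O,O'\subset K$, there are $x\in O$ and $e_1,\dots,e_\ell\in\operatorname{supp}n$ with $\Phi_{e_\ell}\circ\dots\circ\Phi_{e_1}(x)\in O'$.

Our assumptions are as follows.

**(A1)** $b,\sigma,\gamma$ are globally Lipschitz.

**(A2)** $n$ has the same null sets as the image of $\lambda(d\theta)\,ds$ under a map $\varphi:\Theta\times[0,R)\to\mathbb R^l$. Here $0<R\le\infty$, $\Theta$ is a compact metric space, $\lambda$ is a finite measure with full support, and $\varphi,\partial_s\varphi$ are continuous. Each arc $\varphi(\theta,\cdot)$ is nonconstant, is real analytic on $[0,R)$, starts at $0$ and lies in an algebraic curve.

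We write $\Phi^\theta_s=\Phi_{\varphi(\theta,s)}$.

**(A3)** For every $x$ and $\theta$, and almost every $s$, the map $\Phi^\theta_s$ is bi-Lipschitz in a neighborhood of $x$.

The choice $\varphi(\theta,s)=s\theta$ covers stable and tempered stable processes with arbitrary spectral measure. Condition (A3) holds if $|\varphi|\operatorname{Lip}(\gamma)<1$. It also holds if $\gamma\in C^1$, because $\det D\Phi^\theta_s(x)$ is then analytic in $s$ and equals $1$ at $s=0$.

From the known viability criteria we need only the jump condition (see [1, 20]).

**Lemma 1.3.** *Under (A1), a viable set $K$ satisfies $\Phi_e(K)\subset K$ for all $e\in\operatorname{supp}n$.*

**Proof.** Otherwise there are neighborhoods $O$ of some $x\in K$ and $A$ of $e$ such that $\Phi_{e'}(x')\notin K$ on $O\times A$. Starting from $x$, the expected number of jumps from $O$ with mark in $A$ before time $1$ is $n(A)\,\mathbb E\int_0^1 1_O(X_t)dt>0$. This contradicts viability. $\square$

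Section 2 proves the algebraicity theorem, Section 3 treats invariant measures, and Section 4 contains the special case of independent noises and some examples.

Several ideas in Section 2 are borrowed. Chains of maximal rank come from Sussmann's orbit theorem [18], and the principle that homogeneity gives regularity from [16]. The symmetry used in Lemma 2.6 is an instance of the div–curl lemma of Murat and Tartar [12]. Counting orders of vanishing along chains of curves is the method of Campana, Nadel and Kollár–Miyaoka–Mori for Fano varieties; see [13]. The main work here is to produce, from Lipschitz data and an arbitrary closed set, a smooth manifold on which such a count is possible.

## 2. Viability in closed subsets of $\mathbb R^m$

In this section (A1)–(A3) hold, and $K$ is a nonempty closed set which is preserved by all $\Phi^\theta_s$ and on which the jumps are transitive. We denote by $\mathcal P_D$ the polynomials of degree at most $D$ and by $\mathcal H^k$ the Hausdorff measure. Constants $c,C>0$ may change from line to line.

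Let $\mathcal E(\theta,D)=\{P\circ\varphi(\theta,\cdot):P\in\mathcal P_D\}$, a finite-dimensional space, equipped with any norm. For a polynomial $Q$ of degree at most $D$ and any points $z_0,\dots,z_M$,
$$s\longmapsto Q(\Phi^\theta_sz_0,\dots,\Phi^\theta_sz_M)\quad\text{belongs to }\mathcal E(\theta,D). \tag{2.1}$$

**Lemma 2.1.** *(i) For a compact interval $J\subset[0,R)$ and $\varepsilon>0$, there is $c>0$ such that $|\{s\in J:|h(s)|<c|h(0)|\}|\le\varepsilon$ for all $h\in\mathcal E(\theta,D)$.*

*(ii) There is an integer $q$, depending only on $\theta$, such that $\|h\|\le C_{\theta,D}\,r^{-qD}\sup_{[0,r]}|h|$ for all $h\in\mathcal E(\theta,D)$ and all small $r$.*

**Proof.** (i) Otherwise a limit of functions of norm one would be a nonzero analytic function vanishing on a set of positive measure.

(ii) Near $0$ the arc factors holomorphically through the normalization of a complex projective curve. There a polynomial of degree $D$ has $O(D)$ poles, hence $O(D)$ zeros unless it vanishes identically. So a nonzero $h$ vanishes at $0$ to order at most $qD$. Its Taylor polynomial of degree $qD$ therefore has supremum at least $cr^{qD}\|h\|$ on $[0,r]$, while the remainder is at most $Cr^{qD+1}\|h\|$. $\square$

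A *chain* is a composition $G_s=\Phi^{\theta_\ell}_{s_\ell}\circ\dots\circ\Phi^{\theta_1}_{s_1}$, $s\in(0,R)^\ell$, applied to a point $x\in K$. It is *regular* if each factor is bi-Lipschitz near the point where it is applied. Since $\operatorname{Lip}(\Phi_e-\Phi_{e'})\le C|e-e'|$, this is an open condition, with locally uniform constants. By (A3) it holds for almost every $s$.

A *$j$-slice* is a map $F(t)=G_{s^0+t}(x)$, where $t$ varies in a $j$-dimensional coordinate subspace. It is *nondegenerate* if $DF(0)$ exists and is injective. Put $I_r=(-r,r)^j$. The Brouwer degree and the area formula give the following fact.

**(D)** Let $F$ be nondegenerate, and let $p:\mathbb R^m\to\mathbb R^j$ be linear with $pDF(0)$ invertible. For every small $r$ there is a ball $B$ centered at $pF(0)$ such that $p\tilde F(I_r)\supset B$ for all continuous $\tilde F$ uniformly close to $F$ on $\overline{I_r}$. If $\tilde F$ is also Lipschitz, its differential is injective on a set of positive measure.

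Let $\mathcal G$ be the family of nonempty relatively open sets $\Omega\subset K$ such that every chain ending in $\Omega$ starts in $\Omega$. The points from which a given nonempty open subset of $K$ can be reached form such a set. By transitivity every member of $\mathcal G$ is dense, so $\mathcal G$ is closed under finite intersections.

Let $k(\Omega)$ be the largest $j$ for which some nondegenerate $j$-slice has $F(0)\in\Omega$. **Fix $\Omega\in\mathcal G$ for which $k=k(\Omega)$ is minimal.** Then $k(\Omega')=k$ for every $\Omega'\in\mathcal G$ contained in $\Omega$. By the area formula,
$$\mathcal H^{k+1}(\Omega\cap\operatorname{image}F)=0\quad\text{for every $(k+1)$-slice }F. \tag{2.2}$$
If $k=0$, no jump moves any point of $K$, and $K$ is a single point. We assume $k\ge1$.

A *full chain* is a regular chain together with a nondegenerate $k$-slice through it. Suppose a nondegenerate $k$-slice starts at $x$ and ends in an open set $O\subset\Omega$. By (D) and Fubini's theorem, every point of $K$ near $x$ then has a full chain into $O$, with the same $\theta_1,\dots,\theta_\ell$. Consequently, for $\Omega'\in\mathcal G$ with $\Omega'\subset\Omega$, the set
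$$(\Omega')^*=\{x\in K:\ x\text{ has a full chain into }\Omega'\}$$
belongs to $\mathcal G$ and is contained in $\Omega'$.

We use integral currents as in [5, §§4.1–4.2]. A *sheet* is a nonempty set $S\subset\Omega$ with two properties:

* it is relatively open in $\operatorname{spt}\Sigma\setminus\operatorname{spt}\partial\Sigma$ for a compactly supported integral $k$-current $\Sigma$;
* it lies in the image of a compact set under a $k$-slice.

Thus $S$ is rectifiable and $\mathcal H^k(S)<\infty$. A germ of sheet $(S,y)$ is *thick* if $\mathcal H^k(S\cap B(z,r))\ge cr^k$ for all $z\in S$ near $y$ and all $r$ below a fixed positive number.

**Lemma 2.2.** *Let $\Sigma$ be an integral $k$-current with no boundary in $B(y,4\delta)$, and let $A=\operatorname{spt}\Sigma\cap B(y,4\delta)$. Let $H:[0,1]\times A\to\mathbb R^m$ be Lipschitz with $\mathcal H^{k+1}$-null image. Suppose $H_0=\mathrm{id}$, $|H_\tau z-z|<\delta$, and $H_1$ is bi-Lipschitz. Then $H_1(A)$ and $A$ coincide in $B(y,2\delta)$.*

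**Proof.** Choose $r\in(3\delta,4\delta)$ such that the restriction $\Sigma'$ of $\Sigma$ to $B(y,r)$ is integral. The homotopy formula reads
$$H_{1\#}\Sigma'-\Sigma'=\partial H_\#([0,1]\times\Sigma')+H_\#([0,1]\times\partial\Sigma').$$
The first term on the right vanishes, since a rectifiable $(k+1)$-current carried by a null set is zero. The second is supported outside $B(y,2\delta)$. Finally, $\operatorname{spt}H_{1\#}\Sigma'=H_1(\operatorname{spt}\Sigma')$ because $H_1$ is bi-Lipschitz. $\square$

**Lemma 2.3.** *(i) Let $(S,y)$ be a germ of sheet and $s_0\in[0,R)$. Suppose $\Phi^\theta_{s_0}$ is bi-Lipschitz near $y$ and $y'=\Phi^\theta_{s_0}y\in\Omega$. Then the image of $(S,y)$ is a germ of sheet $(S',y')$, thick if $(S,y)$ is thick. For all $s$ near $s_0$, $\Phi^\theta_s$ maps a fixed neighborhood of $y$ in $S$ onto an open subset of $S'$, and is bi-Lipschitz there.*

*(ii) Every $\Omega'\in\mathcal G$ with $\Omega'\subset\Omega$ contains a thick germ.*

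**Proof.** (i) Restrict $\Sigma$ to a suitable small ball around $y$ and push it forward by $\Phi^\theta_{s_0}$. This gives $S'$. Apply Lemma 2.2 with $H_\tau=\Phi^\theta_{s_0+\tau(s-s_0)}\circ(\Phi^\theta_{s_0})^{-1}$, whose image is null by (2.2).

(ii) Let $F$ be a nondegenerate $k$-slice with $F(0)\in\Omega$, and let $p$ be the orthogonal projection onto the range of $DF(0)$. For small $r$, put $\Sigma_F=F_\#[I_r]$. The current $p_\#\Sigma_F$ has multiplicity $\pm1$ near $pF(0)$, and $|pF(t)-pF(0)|\ge c|t|$ on $\overline{I_r}$. Hence $\Sigma_F$ defines a sheet $S_F$ through $F(0)$, and
$$\mathcal H^k(S_F\cap B(F(0),\rho))\ge c\rho^k\quad\text{for small }\rho. \tag{2.3}$$

In particular, there is a germ $(S,y)$ with $y\in(\Omega')^*$. Take a full chain from $y$ into $\Omega'$, with slice $F$ and final germ $(S',y')$. By (i), $S_F\subset S'$ if $r$ is small. Also by (i), the uniformly bi-Lipschitz maps $g_t=G_{s^0+t}\circ G_{s^0}^{-1}$ send a neighborhood of $y'$ in $S'$ into $S'$.

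Since $\mathcal H^{k+1}(S')=0$, Lemma 2.2 applies to $\Sigma_F$ and $H_\tau=g_{\tau t}$. So for small $t$, $g_t$ maps a fixed neighborhood of $y'$ in $S_F$ into $S_F$. Every point of $S_F$ near $y'$ is of the form $F(t)=g_t(y')$ with $t$ small. Transporting (2.3) by $g_t$ shows that $(S_F,y')$ is thick. $\square$

The case $s_0=0$ of (i) says that small jumps preserve every sheet. The next lemma spreads a defect at one point over a set of definite measure.

**Lemma 2.4.** *Let $(S,y)$ be a germ of sheet. Take a full chain from $y$ into $\Omega$, with parameter $s^0$ and slice $F$, and take $p$ as in (D). There are an arbitrarily small neighborhood $U$ of $y$ in $S$, an arbitrarily small open box $J=\prod J_i$ containing $s^0$, and a ball $B$ centered at $pF(0)$, with the following properties.*

*(i) For $z\in U$, the map $s\mapsto pG_sz$ covers $B$ on every section of $J$ parallel to the slice.*

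*(ii) For each vector-valued polynomial $Q$ there is $c>0$ such that, for all $z_0,\dots,z_M\in U$, the set*
$$\{pG_sz_0:\ s\in J,\ |Q(G_sz_0,\dots,G_sz_M)|\ge c|Q(z_0,\dots,z_M)|\}$$
*covers at least half the measure of $B$.*

**Proof.** Part (i) is (D). For (ii), take the largest component of $Q(z_0,\dots,z_M)$ and apply (2.1) and Lemma 2.1(i) to the $\ell$ jumps in turn. The inequality then fails only on a subset of $J$ whose measure tends to $0$ with $c$, uniformly in the points. By Fubini's theorem, its intersection with some section has small $k$-dimensional measure. So does the Lipschitz image of this intersection, and (i) finishes the proof. $\square$

**Lemma 2.5.** *Let $(S,y)$ be thick, with $y\in\Omega^*$. There is a $k$-plane $T$ containing all limit directions of chords of $S$ whose endpoints tend to $y$. Every linear $p:\mathbb R^m\to\mathbb R^k$ that is injective on $T$ is a bi-Lipschitz map from a neighborhood of $y$ in $S$ onto a ball.*

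**Proof.** Consider the polar sine
$$\beta(z_0,\dots,z_{k+1})=\frac{|(z_1-z_0)\wedge\dots\wedge(z_{k+1}-z_0)|}{|z_1-z_0|\cdots|z_{k+1}-z_0|}.$$
Take a full chain from $y$ into $\Omega$, with thick final germ $(S',y')$. Let $\beta_r(z)$ be the supremum of $\beta(z,z_1,\dots,z_{k+1})$ over $z_i\in S'\cap B(z,r)$, $z_i\ne z$. At $\mathcal H^k$-almost every point, $S'$ has an approximate tangent $k$-plane. Near $y'$, thickness makes it a true tangent plane. Hence $\beta_r\to0$ almost everywhere near $y'$.

Suppose $\beta\ge\varepsilon$ on configurations in $U$ of arbitrarily small diameter. Apply Lemma 2.4(ii) to the numerator, and the Lipschitz bound for $G_s$ to the denominator. This gives $\mathcal H^k\{\beta_r\ge c\varepsilon\}\ge c$ near $y'$ for all $r$, a contradiction. So $\beta$ tends to $0$ with the diameter, uniformly on $U$.

The maps $t\mapsto r^{-1}(G_{s^0}^{-1}F(rt)-y)$ are uniformly Lipschitz on $I_1$. Any limit along a sequence $r_j\to0$ is injective, because $DF(0)$ is injective and $G_{s^0}$ is Lipschitz. Its image therefore contains independent vectors $v_1,\dots,v_k$. Let $T$ be their span, and choose $z^j_i\in S$ with $(z^j_i-y)/r_j\to v_i$. In $\beta(z,z^j_1,\dots,z^j_k,z')$, first let $z,z'\to y$ and then $j\to\infty$. Every limit $u$ of $(z'-z)/|z'-z|$ satisfies $v_1\wedge\dots\wedge v_k\wedge u=0$, so $u\in T$.

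It follows that $p$ is bi-Lipschitz on $S$ near $y$. The image under $p$ of a small piece of $\Sigma$ is a $k$-current in $\mathbb R^k$ whose support contains $py$ and which has no boundary near $py$. By the constancy theorem, its support contains a ball around $py$. $\square$

The central step is the passage from Lipschitz to smooth.

**Lemma 2.6.** *If $(S,y)$ is thick and $y$ has a full chain into $\Omega^*$, then $S$ is a $C^\infty$ manifold near $y$.*

**Proof.** Let $(S_i,y_i)$, $0\le i\le\ell$, be the germs along the chain. All $y_i$ lie in $\Omega^*$. By Lemma 2.5 a single linear map $p$ is a chart for all these germs, and $pDF(0)$ is invertible. Let $\Gamma_i$ be the Lipschitz inverse of $p$ on $S_i$. Fix a linear form $f$ on $\mathbb R^m$ and put $f_i=f\circ\Gamma_i$. It suffices to prove that $f_0$ is smooth.

Take $U,J,B$ from Lemma 2.4, with $U_0=pU$ an open ball. Define
$$\psi^i_s=p\circ\Phi^{\theta_i}_s\circ\Gamma_{i-1},\qquad U_i=\bigcup_{s\in J_i}\psi^i_s(U_{i-1}).$$
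If $U$ and $J$ are small, each $U_i$ is open and relatively compact in the $i$-th chart. By Lemma 2.3, $\psi^i_s$ is bi-Lipschitz and
$$\Phi^{\theta_i}_s\circ\Gamma_{i-1}=\Gamma_{i'}\circ\psi^i_s \tag{2.4}$$
in two cases: for $s\in J_i$, with $i'=i$; and for small $s$, on any given compact subset of $U_{i-1}$, with $i'=i-1$.

*Step 1: choice of scales.* Fix $N\ge1$ and put
$$E(u,A)=\inf_{P\in\mathcal P_N}\sup_A|u-P|,\qquad\omega(\rho)=\sup_{z\in U_0}E\big(f_0,U_0\cap B(z,\rho)\big).$$
We shall prove $\omega(\rho)=O(\rho^{N+1/2})$. By Campanato's theorem [4] this gives $f_0\in C^N(U_0)$.

Suppose instead that $\omega(r_j)/r_j^{N+1/2}\to\infty$ for some $r_j\to0$. The function $w(a)=\max(a^{1/2},a^{N+1/2})$ is submultiplicative, and $\omega(\rho)\le C\min(\rho,1)$. Choose $\rho_j$ at which $\omega(\rho)/w(\rho/r_j)$ is at least half its supremum, and set $\varepsilon_j=\omega(\rho_j)$. Then $\varepsilon_j/\rho_j^{N+1/2}\to\infty$, so $\rho_j\to0$. Moreover,
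$$\omega(a\rho_j)\le2\varepsilon_jw(a)\qquad(a>0). \tag{2.5}$$

*Step 2: determinants and compactness.* Let $m_1,\dots,m_M$ be the monomials of degree at most $N$ on $\mathbb R^k$, and let $\kappa$ be the sum of their degrees. For $v=(v_0,\dots,v_M)\in(\mathbb R^k)^{M+1}$, define
$$\Delta[u](v)=\det\big(m_1(v_a),\dots,m_M(v_a),u(v_a)\big)_{a=0}^M,$$
$$Q(x_0,\dots,x_M)=\det\big(m_1(px_a),\dots,m_M(px_a),f(x_a)\big)_{a=0}^M.$$
Maps and translations will act on configurations point by point. We have $\Delta[u]\equiv0$ exactly when $u\in\mathcal P_N$. Also,
$$\Delta[u](v+\xi)=\Delta[u(\cdot+\xi)](v),\qquad Q(\Gamma_i(z+\rho v))=\rho^\kappa\Delta[f_i(z+\rho\,\cdot)](v).$$
If $A$ has diameter at most $2\rho$ and contains a ball of radius $\rho/2$, then
$$c\rho^\kappa E(f_i,A)\le\sup_{A^{M+1}}|Q\circ\Gamma_i|\le C\rho^\kappa E(f_i,A). \tag{2.6}$$
For the left inequality, let $M$ of the points be a scaled copy of a fixed interpolation set for $\mathcal P_N$. The determinant is then a constant times $\rho^\kappa$ times the interpolation error at the remaining point.

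We claim that, locally uniformly in $z\in U_i$ and for small $\rho$,
$$E(f_i,B(z,\rho))\le C\omega(C\rho). \tag{2.7}$$
This is clear for $i=0$. For $i\ge1$, a configuration in $B(z,\rho)$ is the image under some $\psi^i_{s_*}$, $s_*\in J_i$, of a configuration $\mathbf z$ in $U_{i-1}$ of diameter at most $C\rho$. The same $s_*$ serves for all nearby $z$. By (2.4), (2.6) and induction, $h(s)=Q(\Phi^{\theta_i}_s\Gamma_{i-1}\mathbf z)$ is bounded by $C\rho^\kappa\omega(C\rho)$ on a fixed interval $[0,\delta]$. By (2.1) such a bound also holds at $s_*$. Now (2.6) gives (2.7).

Put $u_j=\varepsilon_j^{-1}f_i(z+\rho_j\,\cdot)$ and $D^i_j(z,v)=\Delta[u_j](v)$. By (2.5) and (2.7), $E(u_j,B(\zeta,a))\le Cw(a)$ for all balls in any fixed bounded region, once $j$ is large. Subtract from $u_j$ its best polynomial approximation on the unit ball. By Campanato's theorem, the resulting functions are bounded in $C^{1/2}$ on each ball.

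Thus the functions $D^i_j(z,\cdot)$ are locally bounded and equicontinuous, locally uniformly in $z\in U_i$. Every subsequential limit has the form
$$\Delta[u],\qquad u\text{ continuous},\qquad E(u,B(0,a))\le Ca^{N+1/2}\quad(a\ge1). \tag{2.8}$$

*Step 3: directions of translation invariance.* Fix $i\ge1$. For $z\in U_{i-1}$, $s\in[0,R)$ and $\chi\in C_c^\infty((\mathbb R^k)^{M+1})$, put
$$A_j(z,s,\chi)=\varepsilon_j^{-1}\rho_j^{-\kappa}\int Q\big(\Phi^{\theta_i}_s\Gamma_{i-1}(z+\rho_jv)\big)\chi(v)\,dv.$$
As a function of $s$, this lies in $\mathcal E=\mathcal E(\theta_i,\deg Q)$. Step 2, applied for small $s$, shows that it is bounded in $\mathcal E$, locally uniformly in $z$.

Write $\partial_\xi\chi=\sum_a\xi\cdot\nabla_{v_a}\chi$. The function $A_j$ is smooth in $z$, and the vector $\alpha_j=-\rho_j\nabla_zA_j$ satisfies
$$\xi\cdot\alpha_j(z,s,\chi)=A_j(z,s,\partial_\xi\chi).$$
In particular, $\alpha_j$ is bounded as well.

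Fix a countable dense set $\mathcal X$ of test functions. Expanding in a basis of $\mathcal E$ and passing to a subsequence, we may assume that
$$\alpha_j(z,s,\chi)\otimes\alpha_j(z,s',\chi)\rightharpoonup\Lambda_\chi(z,s,s')$$
weakly-$*$ in $L^\infty_{\rm loc}(dz)$, for all $s,s'$ and $\chi\in\mathcal X$. For almost every $z$, the limit is a positive semidefinite matrix kernel with entries in $\mathcal E\otimes\mathcal E$.

Each matrix $\Lambda_\chi(z,s,s')$ is *symmetric*. Indeed, with $A=A_j(\cdot,s,\chi)$ and $A'=A_j(\cdot,s',\chi)$,
$$\rho_j^2(\partial_aA\,\partial_bA'-\partial_bA\,\partial_aA')=\rho_j\big[\partial_a(A\,\rho_j\partial_bA')-\partial_b(A\,\rho_j\partial_aA')\big],$$
and the right side tends to $0$ in distributions.

Define
$$\mathcal W_s(z)=\bigcap_{\chi\in\mathcal X}\ker\Lambda_\chi(z,s,s).$$
A bounded measurable field $\xi$ lies in $\mathcal W_s$ almost everywhere if and only if
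$$A_j(z,s,\partial_{\xi(z)}\chi)\to0\quad\text{in }L^2_{\rm loc}(dz)\text{ for every }\chi. \tag{2.9}$$
The space $\mathcal W_0(z)$ depends only on the functions $D^{i-1}_j$. We denote it by $\mathcal W^{i-1}(z)$, and define $\mathcal W^\ell$ from $D^\ell_j$ in the same way. We use one subsequence for all $i$.

For fixed $z$, let $\Lambda(s,s')$ be a convergent sum of the $\Lambda_\chi(z,s,s')$ with positive weights, so that $\mathcal W_s=\ker\Lambda(s,s)$. By Cauchy–Schwarz and symmetry, $\ker\Lambda(s,s')$ contains both $\mathcal W_s$ and $\mathcal W_{s'}$.

Choose $s$ at which the rank of $\Lambda(s,s)$ is maximal. For $s'$ near $s$, the rank of $\Lambda(s,s')$ is at least as large, which forces $\mathcal W_{s'}=\mathcal W_s$. Call this space $\mathcal W_*(z)$. By analyticity,
$$\mathcal W_*(z)\subset\mathcal W_s(z)\text{ for all }s,\text{ with equality outside a discrete set of }s. \tag{2.10}$$

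*Step 4: transport of these directions.* Write $\psi_s=\psi^i_s$, and let $s$ be as in (2.4). At a point where $L=D\psi_s(z)$ exists, equicontinuity gives
$$\varepsilon_j^{-1}\rho_j^{-\kappa}Q\big(\Phi^{\theta_i}_s\Gamma_{i-1}(z+\rho_jv)\big)=D^{i'}_j(\psi_sz,Lv)+o(1), \tag{2.11}$$
locally uniformly in $v$.

The convergence (2.9) persists when $\chi$ is composed with a matrix that depends measurably on $z$ and is bounded together with its inverse. To see this, approximate the matrix uniformly by simple functions. Changing variables in (2.11), we therefore get
$$D\psi_s(z)\,\mathcal W_s(z)=\mathcal W^{i'}(\psi_sz)\quad\text{for almost every }z. \tag{2.12}$$

By (2.10) and (2.12), $\dim\mathcal W_*=\dim\mathcal W^{i-1}\circ\psi_s$ almost everywhere, for almost every small $s$. As $s\to0$, the maps $\psi_s$ tend to the identity with uniform bi-Lipschitz constants. Hence the right side tends to $\dim\mathcal W^{i-1}$ in $L^1_{\rm loc}$. Since $\mathcal W_*\subset\mathcal W^{i-1}$, the two spaces agree almost everywhere. Thus
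$$D\psi_s(z)\,\mathcal W^{i-1}(z)\subset\mathcal W^i(\psi_sz)\qquad(s\in J_i,\text{ a.e. }z). \tag{2.13}$$

Next fix $s\in J_i$ and put $\xi=L^{-1}\partial_s\psi_s(z)$. For fixed $\tau>0$,
$$\psi_{s+\rho_j\tau}(z+\rho_jv)=\psi_sz+\rho_jL(v+\tau\xi)+o(\rho_j).$$
Consequently $A_j(z,s+\rho_j\tau,\chi)=A_j(z,s,\chi(\cdot-\tau\xi))+o(1)$. The left side equals $A_j(z,s,\chi)+O(\rho_j)$, by boundedness in $\mathcal E$. Dividing the difference by $\tau$ gives $\limsup_j|A_j(z,s,\partial_\xi\chi)|\le C\tau$ for small $\tau$. So $\xi$ satisfies (2.9), and (2.12) yields
$$\partial_s\psi_s(z)\in\mathcal W^i(\psi_sz)\qquad(s\in J_i,\text{ a.e. }z). \tag{2.14}$$

*Step 5: the contradiction.* Let $g_s=\psi^\ell_{s_\ell}\circ\dots\circ\psi^1_{s_1}$. Bi-Lipschitz maps preserve null sets. So (2.13), (2.14) and the chain rule give $\partial_{s_i}g_s(z)\in\mathcal W^\ell(g_sz)$ for all $i$ and almost all $(z,s)\in U_0\times J$.

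Choose $z$ and a section of $J$, parallel to the slice, on which this holds almost everywhere. Its image covers $B$ by Lemma 2.4(i). Null sets and critical points have null images, so $\mathcal W^\ell=\mathbb R^k$ almost everywhere in $B$.

Along a further subsequence, $\int D^\ell_j(z,v)\,\partial_\xi\chi(v)\,dv\to0$ for almost every $z\in B$, all $\xi$ and all $\chi\in\mathcal X$. At such a point, every limit (2.8) is invariant under translations of the configuration. This means that $u(\cdot+\xi)-u\in\mathcal P_N$ for all $\xi$, so $u\in\mathcal P_{N+1}$. The growth bound in (2.8) then gives $u\in\mathcal P_N$. Hence $D^\ell_j(z,\cdot)\to0$ locally uniformly, for almost every $z\in B$.

On the other hand, by (2.6) there is a configuration in $U_0$ of diameter at most $2\rho_j$ on which $|Q\circ\Gamma_0|\ge c\rho_j^\kappa\varepsilon_j$. By Lemma 2.4(ii), $\sup_{|v|\le C}|D^\ell_j(z,v)|\ge c$ on half of $B$, for every large $j$. This is a contradiction. $\square$

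We can now prove the main result.

**Theorem 2.7.** *Assume (A1)–(A3). Let $K$ be a closed viable set on which the jumps are transitive. Then the Zariski closure $V$ of $K$ is irreducible, and $K$ is the closure of a relatively open subset of the nonsingular locus $V_{\rm reg}$.*

**Proof.** By Lemma 1.3 the preceding results apply. We show along the way that $\dim V=k$.

(a) *Vanishing on a germ propagates both ways along regular chains in $\Omega$.* In the situation of Lemma 2.3(i), let $P$ be a polynomial and put $h_z(s)=P(\Phi^\theta_sz)$ for $z\in S$ near $y$. If $P$ vanishes on $(S,y)$, then $h_z=0$ near $0$. If $P$ vanishes on $(S',y')$, then $h_z=0$ near $s_0$. In both cases $h_z\equiv0$, so $P$ vanishes on both germs.

(b) *One jump costs at most $qD$ orders of vanishing.* Let $P\in\mathcal P_D$ be $O(|z-y|^a)$ on $S$. For $z\in S\cap B(y,r)$ we have $|h_z|\le Cr^a$ on $[0,r]$, because small jumps preserve $S$. By Lemma 2.1(ii), $|h_z(s_0)|\le Cr^{a-qD}$. Thus $P=O(|z'-y'|^{a-qD})$ on $S'$.

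(c) *Counting polynomials.* Fix $\theta_1,\dots,\theta_\ell$ and a nonempty open set $O_0\subset\Omega$ such that every point of $O_0$ has a full chain into $\Omega^*$ along these arcs. Let $q$ serve for all these arcs. Neither $\ell$ nor $q$ depends on $D$.

Given $D$, choose nonempty open sets $O_1,\dots,O_\nu\subset\Omega$ such that any $P\in\mathcal P_D$ with a zero in each of them vanishes on $K$. Small neighborhoods of an interpolation set for $\mathcal P_D|_K$ will do, since $\Omega$ is dense.

The points that can reach each of $O_0,\dots,O_\nu$ form a set $\Omega_D\in\mathcal G$ contained in $\Omega$. They can do so by regular chains. By (a), if $P\in\mathcal P_D$ vanishes on a germ of sheet in $\Omega_D$, it vanishes on $K$.

Take a thick germ in $\Omega_D$ and carry it by a regular chain to a germ $(S,y)$ with $y\in O_0$. By Lemma 2.6, $S$ is a smooth $k$-manifold near $y$. The requirement
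$$P=O(|z-y|^{\ell qD+1})\quad\text{on }S$$
therefore consists of $\binom{\ell qD+k}{k}$ linear conditions.

Suppose $P\in\mathcal P_D$ satisfies them. Apply (b) $\ell$ times, along all chains close to the full chain from $y$. We get $P(G_sy)=0$ for all $s\in J$. By Lemmas 2.4(i) and 2.5, these points cover a neighborhood of the base point in the final germ. By (a), $P$ vanishes on the original germ in $\Omega_D$, and hence on $K$. We conclude that
$$\dim\mathcal P_D|_K\le\binom{\ell qD+k}{k}=O(D^k).$$
The left side is the Hilbert function of $V$, so $\dim V\le k$.

(d) *Conclusion.* Suppose $P,P'\in\mathcal P_D$ and $PP'=0$ on $K$. One of the factors vanishes on a nonempty open subset of a sheet in $\Omega_D$, hence on $K$. So $V$ is irreducible.

Let $O\subset K$ be nonempty and relatively open. As in (c), a thick germ can be carried into $O\cap\Omega^*$, where it is a Lipschitz $k$-manifold by Lemma 2.5. Therefore $\dim V=k$. This manifold cannot lie in the singular locus, which has smaller dimension. By invariance of domain, $O$ contains a nonempty open subset of $V_{\rm reg}$. $\square$

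**Remark 2.8.** The proof uses only that the maps $\Phi^\theta_s$ preserve $K$, satisfy (A3) and are transitive on $K$. It therefore applies to any Lévy measure whose support, together with $0$, contains a family of arcs as in (A2) with these properties.

## 3. Invariant measures

Let $P_t$ be the transition semigroup of (1.1). It preserves bounded continuous functions, so the support of an invariant probability measure is viable.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\mu$ be an ergodic invariant probability measure, and suppose the jumps are transitive on $K=\operatorname{supp}\mu$. Let $V$ be the variety of Theorem 2.7 and $k=\dim V$. Then $\mu\ll\mathcal H^k|_V$, and no other ergodic invariant probability measure has support $K$.*

**Proof.** We may assume $k\ge1$. Write $Z=Z'+Z''$, where $Z''$ is the sum of the jumps larger than $\delta$, and $\delta\operatorname{Lip}(\gamma)\le\frac12$. Let $Y_t(x)$ solve (1.1) with $Z'$ in place of $Z$. Conditioning on the absence of large jumps shows that $K$ is viable for $Y$. Itô's formula gives the standard estimates (see [9])
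$$\mathbb E|Y_t(x)-Y_t(x')|^a\le e^{C_at}|x-x'|^a\qquad(a\in\mathbb R,\ x\ne x'), \tag{3.1}$$
and $\mathbb E|Y_t(x)-x|^a\le C_at(1+|x|)^a$ for $a\ge2$, $t\le1$. We use versions that are continuous in $x$.

(a) *$P_t$ preserves absolute continuity with respect to $\mathcal H^k|_K$.* We follow the differentiation method of Peres and Solomyak [14]. A finite absolutely continuous measure on $K$ is a countable sum of finite measures $\eta$ with $\eta(B(x,r))\le Cr^k$. Let $\eta'$ be the random image of such an $\eta$ under $Y_t$. By (3.1) with $a=-k-1$,
$$\mathbb E\int\eta'(B(z,r))\,\eta'(dz)\le C\iint\min\Big(1,\frac{r^{k+1}}{|x-x'|^{k+1}}\Big)\eta(dx)\eta(dx')\le Cr^k.$$
By Fatou's lemma, almost surely $\liminf_{r\to0}r^{-k}\eta'(B(z,r))<\infty$ for $\eta'$-almost every $z$. Since $V$ is covered by countably many smooth $k$-manifolds, $\eta'\ll\mathcal H^k$ by [11, Theorem 2.12].

By (A3), for $\eta\otimes n$-almost every $(x,e)$ the map $\Phi_e$ is bi-Lipschitz near $x$. So a large jump also preserves absolute continuity. Conditioning on the jump times of $Z''$ proves (a).

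(b) *There are $T>0$ and nonempty relatively open sets $U\subset K$, $O\subset V_{\rm reg}$ such that $P_T(x,A)>0$ whenever $x\in U$ and $A\subset O$ is Borel with $\mathcal H^k(A)>0$.*

By (D) and the area formula, there is a nondegenerate $k$-slice $F(t)=G_{s^0+t}(x_0)$ with $F(0)\in V_{\rm reg}$ and all its $\ell$ jumps nonzero. Decrease $\delta$ so that these jumps exceed $2\delta$. Near $F(0)$, the projection $p$ onto the tangent plane is a chart of $V$. Take a small cube $I_r$ and a ball $B$ as in (D), and let $O$ be the part of this chart above $B$.

By (A2) we may generate the jumps of $Z''$ from independent marks $(\theta,s)$, with positive density with respect to $\lambda\otimes ds$ on $\{|\varphi|>\delta\}$. Condition on exactly $\ell$ such jumps before $T$ and on their times. Condition also on all mark coordinates other than the $k$ slice coordinates $t$, taking them close to those of $F$. Such data have positive probability. Then
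$$X_T=\tilde F(t)=Y^\ell\circ\Phi^{\theta_\ell}_{s_\ell}\circ\dots\circ Y^1\circ\Phi^{\theta_1}_{s_1}\circ Y^0(x),$$
where the $Y^i$ are independent solution maps over times at most $T$.

Fix $a>\max(k,2)$. By (3.1), $\mathbb E|\tilde F(t)-\tilde F(t')|^a\le C|t-t'|^a$, so $\tilde F\in W^{1,a}(I_r)$ almost surely. Moreover, $\sup_t\mathbb E|\tilde F(t)-F(t)|^a$ is small if $T$ is small, $x$ is near $x_0$ and the conditioned marks are close enough. By Kolmogorov's criterion, $\tilde F$ is then uniformly close to $F$ with probability at least $\frac12$.

Since $\tilde F$ takes values in $V$, (D) gives $\tilde F(I_r)\supset O$ on this event. A continuous $W^{1,a}$ map between $k$-dimensional domains, with $a>k$, sends null sets to null sets [10]. So $\tilde F^{-1}(A)$ has positive measure. Since $t$ has a positive density on $I_r$ and is independent of the $Y^i$, (b) follows.

(c) We have $\mu=\mu P_T$ and $\mu(U)>0$, so (b) gives $\mathcal H^k|_O\ll\mu$. Hence the part $\mu_{ac}$ of $\mu$ that is absolutely continuous on $V$ is nonzero. The measure $\mu_{ac}P_t$ is dominated by $\mu$ and is absolutely continuous by (a), so it is dominated by $\mu_{ac}$. The masses are equal, so $\mu_{ac}$ is invariant. By ergodicity, $\mu=\mu_{ac}$.

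Finally, $\mathcal H^k|_O$ is absolutely continuous with respect to every ergodic measure with support $K$. Two such measures cannot be mutually singular, so they coincide. $\square$

Transitivity is automatic when the process moves only by jumps. By this we mean that
$$b=0,\qquad\sigma=0,\qquad Z_t=\lim_{\delta\to0}\sum_{s\le t}\Delta Z_s1_{\{|\Delta Z_s|>\delta\}}\ \text{ in probability}. \tag{3.2}$$
The last condition holds if $Z$ is symmetric, or has finite variation and no drift.

**Corollary 3.2.** *Assume (A1)–(A3) and (3.2).*

*(i) Every ergodic invariant probability measure is absolutely continuous with respect to $\mathcal H^{\dim V}|_V$ for an irreducible real algebraic variety $V$. Distinct ergodic measures have distinct supports.*

*(ii) Let $K$ be closed and viable. Suppose that from every point of $K$, every nonempty relatively open subset of $K$ is visited with positive probability. Then $K$ carries at most one invariant probability measure.*

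**Proof.** By the usual $L^2$ estimate between large jumps, the solutions driven by the truncated sums in (3.2) converge to $X$ in probability. So $X$ remains in the closure of the set reachable from $X_0$ by finitely many jumps.

If $\mu$ is ergodic, then from $\mu$-almost every starting point the path visits every nonempty open subset of $\operatorname{supp}\mu$. Thus the jumps are transitive on $\operatorname{supp}\mu$, and Theorem 3.1 gives (i). In (ii), every ergodic measure on $K$ has support $K$. So (i) and the ergodic decomposition give uniqueness. $\square$

**Remark 3.3.** Even (ii) fails for Brownian noise. Furstenberg [7] constructed a minimal analytic diffeomorphism of the torus which is not uniquely ergodic. Embed its suspension in $\mathbb R^m$, and let $v$ generate the suspension flow. The equation $dX=v(X)\circ dW$ is topologically irreducible on this manifold and preserves every invariant measure of the flow.

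## 4. A special case: independent noises

We return to submanifolds, the setting of [19, 20].

**Corollary 4.1.** *Assume (A1). Let the components of $Z$ be independent, and let the support of each of their Lévy measures contain a neighborhood of $0$. Let $K$ be a closed connected viable $C^1$ submanifold without boundary, of dimension $k\ge1$, with $\operatorname{rank}\gamma=k$ on $K$. Then*
$$\dim\mathcal P_D|_K\le(D+1)^k\quad\text{for all }D.$$
*The Zariski closure of $K$ is irreducible, of dimension $k$ and degree at most $k!$, and it lies in an affine subspace of dimension at most $2^k-1$.*

**Proof.** Let $e_i$ be the coordinate vectors. We use the arcs $\pm se_i$, $0\le s<R$, with $R$ so small that they lie in $\operatorname{supp}n\cup\{0\}$ and (A3) holds. By Lemma 1.3 the columns $\gamma_i$ are tangent to $K$.

At $x\in K$ choose $k$ independent columns, say the first $k$. The differential at $0$ of $s\mapsto\Phi_{s_ke_k}\circ\dots\circ\Phi_{s_1e_1}(x)$ is an isomorphism onto $T_xK$. By the degree argument of (D), any two points near $x$ can be reached from each other. As $K$ is connected, the jumps are transitive. So Theorem 2.7 applies, by Remark 2.8.

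Take $y\in V_{\rm reg}$ near which $K=V$. After renumbering the columns, choose an analytic parametrization $\Gamma$ with $\Gamma(0)=y$ and $\partial_i\Gamma(0)=\gamma_i(y)$ for $i\le k$. If $P\in\mathcal P_D$ is nonzero on $K$, then $P\circ\Gamma\not\equiv0$ because $V$ is irreducible. Let $P_*$ be its lowest homogeneous term, of degree $a$. Then
$$\rho^{-a}P\big(\Phi_{\rho\tau e_i}\Gamma(\rho v)\big)\longrightarrow P_*(v+\tau e_i)\qquad(\rho\to0).$$
The left side is a polynomial in $\tau$ of degree at most $D$. So $P_*$ has degree at most $D$ in each of its $k$ variables. The lowest terms span a space of dimension $\dim\mathcal P_D|_K$, which gives the inequality.

The leading term of the Hilbert function is $(\deg V)D^k/k!$, so $\deg V\le k!$. The case $D=1$ bounds the affine span. $\square$

For $k=2$, the surface $K$ is therefore a plane, a hyperbolic paraboloid or a hyperboloid of one sheet.

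**Example 4.2.** The bounds are attained for every $k$. Index the coordinates by the nonempty sets $I\subset\{1,\dots,k\}$, put $X^\emptyset=1$, and consider
$$dX^I_t=\sum_{i\in I}X^{I\setminus\{i\}}_{t-}\,dZ^i_t.$$
Independent Lévy processes do not jump together, so $K=\{x^I=\prod_{i\in I}x^{\{i\}}\text{ for all }I\}$ is viable. Here $\operatorname{rank}\gamma=k$ and $\dim\mathcal P_D|_K=(D+1)^k$.

**Example 4.3.** Curved arcs allow compact viable sets. Let $a:S^2\to S^2$ be any $C^1$ map. Let $\gamma$ have the columns $a(x)\times x$ and $a(x)\times(a(x)\times x)$ on $S^2$, extended to a compactly supported $C^1$ function. Take
$$\varphi(\pm,s)=(\pm\sin s,\ 1-\cos s),\qquad0\le s<\pi.$$
A jump rotates $x$ about the axis $a(x)$. In [20, Example 3.5] the axis and the angle are both fixed. Under (A2) and (3.2), Corollary 3.2 shows that each ergodic invariant measure on $S^2$ is a point mass, has a density on a circle, or has a density on the sphere.

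**Example 4.4.** The following equations show the role of the hypotheses of Theorem 2.7. In each, $b=\sigma=0$ and $Z$ is a compound Poisson process.

* *Transitivity.* For $dX^1=dZ$, $dX^2=0$, the set $\mathbb R\times A$ is viable for every nonempty closed $A\subset\mathbb R$.
* *Algebraic arcs.* For $dX^1=dZ^1$, $dX^2=X^2_-dZ^2$, with the analytic arcs $(\pm s,e^{\pm s}-1)$, the graph of the exponential function is viable and the jumps are transitive on it.
* *Jumps filling arcs.* Let $m=1$, $n=\delta_{e_1}+\delta_{e_2}$ and $\gamma(x)=\frac23(-x,\,1-x)$. The jump maps are $x/3$ and $(x+2)/3$. The Cantor set is viable and the jumps are transitive on it.

## References

[1] E. Abi Jaber, Stochastic invariance of closed sets for jump-diffusions with non-Lipschitz coefficients, arXiv:1612.07647.

[2] E. Abi Jaber, S. Tappe, Stochastic invariance in infinite dimension beyond Lipschitz coefficients, arXiv:2602.18902.

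[3] R. Buckdahn, S. Peng, M. Quincampoix, C. Rainer, Existence of stochastic control under state constraints, C. R. Acad. Sci. Paris Sér. I 327 (1998).

[4] S. Campanato, Proprietà di una famiglia di spazi funzionali, Ann. Scuola Norm. Sup. Pisa 18 (1964).

[5] H. Federer, Geometric Measure Theory, Springer, 1969.

[6] D. Filipović, S. Tappe, J. Teichmann, Invariant manifolds with boundary for jump-diffusions, Electron. J. Probab. 19 (2014).

[7] H. Furstenberg, Strict ergodicity and transformation of the torus, Amer. J. Math. 83 (1961).

[8] L. Guth, J. Zahl, Algebraic curves, rich points, and doubly-ruled surfaces, arXiv:1503.02173.

[9] H. Kunita, Stochastic differential equations based on Lévy processes and stochastic flows of diffeomorphisms, in Real and Stochastic Analysis, Birkhäuser, 2004.

[10] M. Marcus, V. J. Mizel, Transformations by functions in Sobolev spaces and lower semicontinuity for parametric variational problems, Bull. Amer. Math. Soc. 79 (1973).

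[11] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.

[12] F. Murat, Compacité par compensation, Ann. Scuola Norm. Sup. Pisa 5 (1978).

[13] A. M. Nadel, The boundedness of degree of Fano varieties with Picard number one, J. Amer. Math. Soc. 4 (1991).

[14] Y. Peres, B. Solomyak, Absolute continuity of Bernoulli convolutions, a simple proof, Math. Res. Lett. 3 (1996).

[15] J. Picard, C. Savona, Smoothness of the law of manifold-valued Markov processes with jumps, arXiv:1106.4721.

[16] D. Repovš, A. B. Skopenkov, E. V. Ščepin, $C^1$-homogeneous compacta in $\mathbb R^n$ are $C^1$-submanifolds of $\mathbb R^n$, Proc. Amer. Math. Soc. 124 (1996).

[17] M. Skopenkov, Surfaces containing two circles through each point, arXiv:1512.09062.

[18] H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973).

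[19] S. Tappe, Flatness of invariant manifolds for stochastic partial differential equations driven by Lévy processes, arXiv:1907.00337.

[20] X. Zhu, The viability property of jump diffusion processes on Riemannian manifolds, arXiv:1005.3170.
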